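\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\big\|#1\big\|_\infty}
\newcommand{\bpi}{\overline\pi}
\newcommand{\bQ}{\overline Q}
\newcommand{\bV}{\overline V}
\newcommand{\hQ}{\widehat Q}

\title{A Short Convergence Analysis of Federated Natural Policy Gradient Methods via Bellman Subsolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

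\begin{document}
\maketitle

\begin{abstract}
The federated natural policy gradient (FedNPG) method of Yang, Cen, Wei, Chen and Chi lets agents with private rewards and common dynamics learn one policy over a communication graph. We give a short, self-contained proof of its global convergence under exact policy evaluation, sublinear without regularization and linear with entropy regularization. The main observation is that the mean of the local Q-functions, lowered by a constant that softmax ignores, is a Bellman subsolution for the average policy. This reduces both theorems to scalar estimates. The proof covers the full original range of learning rates and improves the dependence on the number of agents and on the horizon.

The original sublinear bound omits the cost of the initial disagreement among the Q-trackers, and we show that it can fail on almost perfectly mixing networks. We prove it as printed when the spectral radius $\sigma$ of the network is $0$ or at least $1/250$. For the remaining $\sigma$ we prove it with an additive $\mathcal O(1/T^2)$ correction.
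\end{abstract}

\tableofcontents

\section{Introduction}

In federated multi-task reinforcement learning (RL), several agents face the same dynamics but different rewards. They seek one policy that is best for the average reward, without disclosing their own. When there is no server, an agent can evaluate only its own policy on its own task, and must learn everything else from its neighbors.

\citet{yang2024} proposed the federated natural policy gradient (FedNPG) method for this problem. It averages log-policies over the network and tracks the global Q-function. Their main results are a sublinear rate for the vanilla method and a linear rate for the entropy-regularized method, both almost free of the size of the state-action space.

The proofs are considerably more involved than the algorithm. The vanilla case uses a two-dimensional error recursion, a perturbed performance improvement lemma, a Lyapunov function whose weights solve a linear system, and an eigenvalue estimate. The regularized case uses a four-dimensional recursion, a second improvement lemma, and an analysis of a quartic characteristic polynomial. Both need a Lipschitz estimate obtained by differentiating a matrix inverse. Classical dynamic programming, by contrast, needs little more than the monotonicity of Bellman operators. This suggests a question.
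\begin{center}
\emph{Is \textbf{Bellman monotonicity} enough to give a \textbf{short proof} of global convergence for FedNPG,\\ although the agents never evaluate a common policy?}
\end{center}

\subsection{Our contributions}

We show that it is. The average policy is driven by the mean of the local Q-functions. Because the dynamics are shared, this mean nearly solves the Bellman equation of the average policy. Subtracting a constant turns it into an exact subsolution and changes no policy. The monotonicity arguments of centralized NPG then apply with no error terms, and the constant is paid for once, at the end.
\begin{itemize}
\item Three lemmas, each proved in a few lines, serve both methods. Given them, the vanilla theorem takes two summations and the regularized theorem takes two inductions. We need no matrix recursion of errors, no eigenvalue computation, no weighted Lyapunov function, no perturbed improvement lemma, and no derivative of a value function.
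\item The shorter proof gives sharper bounds (Table~\ref{tb}). In the regularized case, the restriction that the network places on the learning rate no longer shrinks with the regularization parameter.
\item We account for the initial disagreement among the trackers, which the original vanilla analysis sets to zero. Corollary~\ref{crl:vanilla} recovers the original statement, with a lower-order correction in a corner of the parameter range. Proposition~\ref{prop:counter} shows that some correction is necessary there.
\end{itemize}
We treat exact policy evaluation. The inexact and actor-critic extensions in \citet{yang2024} are not revisited.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{cccc}
\toprule
setting & quantity & \citet{yang2024} & this paper\\
\midrule
vanilla & largest learning rate
& $\frac{(1-\gamma)^3(1-\sigma)^2}{8(1+\gamma)\gamma\sqrt N\sigma^2}$
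& $\frac{(1-\gamma)^3(1-\sigma)^2}{2\gamma\sqrt N\sigma^2}$\\
vanilla & error floor as $T\to\infty$
& $\frac{8(1+\gamma)^2\gamma^2N\sigma^2\eta^2}{(1-\gamma)^9(1-\sigma)^2}$
& $\frac{\gamma^2\sqrt N\sigma^2\eta^2}{2(1-\gamma)^8(1-\sigma)^2}$\\
vanilla & consensus error
& $\frac{32N\sigma\eta}{3(1-\gamma)^4(1-\sigma)}$
& $\frac{3\sqrt N\sigma\eta}{(1-\gamma)^2(1-\sigma)}$\\
regularized & contraction factor
& $\max\{1-\frac{\eta\tau}2,\frac{3+\sigma}4\}$
& $\max\{1-\frac{\eta\tau}2,\frac{1+\sigma}2\}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for exact FedNPG with $N$ agents, discount factor $\gamma$, spectral radius $\sigma$, learning rate $\eta$ and regularization parameter $\tau$.}
\label{tb}
\end{table}

\subsection{Related work}

\paragraph{Global convergence of NPG.}
\citet{agarwal2021} proved the $\mathcal O(1/T)$ rate of centralized NPG, building on \citet{evendar2009} and on the performance difference identity of \citet{kakade2002}. Our vanilla proof follows their telescoping of log-partition functions. \citet{cen2022} proved linear convergence under entropy regularization. We borrow their comparison of unnormalized logits with the optimal soft Q-function. \citet{nanda2026} analyze centralized NPG through Bellman operators, as a soft greedy step on a running average of Q-functions. Our regularized proof takes the same view.

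\paragraph{Subsolutions and constant shifts.}
Subsolutions are a standard tool for modified policy iteration \citep{puterman2014}, and \citet{sidford2018} lower noisy value estimates to preserve monotonicity. The closest precedents for our argument concern policy mirror descent with temporal difference critics. There, \citet{liu2025} combine monotonicity with shift invariance, and \citet{chen2026} subtract a scalar Bellman violation from the critic. We apply this device to the error caused by decentralization.

\paragraph{Gradient tracking and multi-task RL.}
Closing a loop of scalar estimates with exponential weights is the small-gain method of \citet{nedic2017}. \citet{koloskova2021} unroll the tracking recursion over many steps, as we do. For multi-task RL, \citet{zeng2024} obtain an $\mathcal O(1/\sqrt T)$ rate for a constrained decentralized NPG method without tracking, and \citet{zhu2024} study federated policy gradient under gradient domination. These results concern other algorithms. We know of no proof of the FedNPG theorems other than the original one.

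\paragraph{Notation.}
Inequalities between functions are pointwise, and a scalar also denotes a constant function. For a policy $\pi$ and a function $f$ on state-action pairs, $\ip{\pi}{f}$ is the function $s\mapsto\sum_a\pi(a|s)f(s,a)$. We use the seminorm
\[
\spn(f):=\max_s\Big(\max_af(s,a)-\min_af(s,a)\Big)\le2\|f\|_\infty ,
\]
which ignores terms that do not depend on the action. Boldface letters stack the agents' variables as rows. Theorem numbers of \citet{yang2024} refer to the August 2024 arXiv version.

\section{Model and backgrounds}

\subsection{Markov decision processes}

The state space $\cS$ and action space $\cA$ are finite, $P$ is the transition kernel, and $\gamma\in[0,1)$ is the discount factor. Put $h:=1/(1-\gamma)$. Agent $n\in\{1,\dots,N\}$ has a reward $r_n:\cS\times\cA\to[0,1]$, and $r:=\frac1N\sum_nr_n$. Fix $\tau\ge0$; the vanilla problem is the case $\tau=0$. The Bellman operator of a policy $\pi$ for agent $n$ is
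\[
(\cB_n^\pi q)(s,a):=r_n(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\big[\ip{\pi}{q-\tau\log\pi}(s')\big].
\]
Its fixed point is the (soft) Q-function $Q_n^\pi$, which takes values in $[0,h(1+\tau\log|\cA|)]$. Define $\cB^\pi$ and $Q^\pi$ in the same way from $r$, and let $V^\pi:=\ip{\pi}{Q^\pi-\tau\log\pi}$. We suppress $\tau$ in the notation.

These operators are affine and monotone, and $\cB^\pi(q+c)=\cB^\pi q+\gamma c$ for scalars $c$. Hence they are $\gamma$-contractions in $\|\cdot\|_\infty$. Call $q$ a \emph{subsolution for $\pi$} if $q\le\cB^\pi q$. Iterating the operator gives
\begin{equation}\label{eq:bellman}
q\le\cB^\pi q\ \Longrightarrow\ q\le\cB^\pi q\le Q^\pi,
\qquad\text{and always}\qquad
\|q-Q^\pi\|_\infty\le h\,\|q-\cB^\pi q\|_\infty .
\end{equation}
The same holds for each $\cB_n^\pi$.

There is an optimal policy $\pi^\star$, whose values satisfy $V^\star\ge V^\pi$ and $Q^\star\ge Q^\pi$ for all $\pi$. For $\tau>0$ it is given by $\pi^\star(a|s)\propto\exp(Q^\star(s,a)/\tau)$ \citep{puterman2014,nachum2017}. For a state distribution $\rho$ we write $V(\rho):=\E_{s\sim\rho}V(s)$. The discounted visitation distribution is $(d_\rho^\pi)^\top:=(1-\gamma)\rho^\top(I-\gamma P^\pi)^{-1}$, where $P^\pi$ is the state transition matrix under $\pi$.

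\subsection{Softmax policies}

For logits $\theta:\cS\times\cA\to\mathbb R$, let $\Phi(\theta)(s):=\log\sum_ae^{\theta(s,a)}$ and $\pi_\theta:=e^{\theta-\Phi(\theta)}$. At each state, $\Phi$ is convex with gradient $\pi_\theta$, so
\begin{equation}\label{eq:convex}
\ip{\pi_\theta}{\theta'-\theta}\le\Phi(\theta')-\Phi(\theta)\le\ip{\pi_{\theta'}}{\theta'-\theta}.
\end{equation}
In particular, the middle term lies between the smallest and largest entries of $\theta'-\theta$ at that state. Therefore
\begin{equation}\label{eq:logpi}
\|\log\pi_{\theta'}-\log\pi_\theta\|_\infty\le\spn(\theta'-\theta).
\end{equation}
Finally, $\ip{\pi}{\theta-\log\pi}=\Phi(\theta)-\mathsf{KL}(\pi\|\pi_\theta)$ is largest at $\pi=\pi_\theta$. Thus
\begin{equation}\label{eq:greedy}
\cB^\pi(\tau\theta)\le\cB^{\pi_\theta}(\tau\theta)\qquad\text{for every policy }\pi .
\end{equation}

\section{Federated NPG methods for multi-task RL}

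\subsection{The algorithm}

The agents communicate through a symmetric doubly stochastic matrix $\bm W$ with spectral radius $\sigma:=\|\bm W-\frac1N\bm1\bm1^\top\|_2<1$. Given a learning rate $\eta>0$ with $\eta\tau\le1-\gamma$, put
\[
\beta:=\eta h,\qquad \alpha:=1-\beta\tau\in[0,1].
\]
Agent $n$ keeps logits $\theta_n^{(t)}$ and a tracker $Y_n^{(t)}$. Its policy is $\pi_n^{(t)}:=\pi_{\theta_n^{(t)}}$, and it evaluates $Q_n^{(t)}:=Q_n^{\pi_n^{(t)}}$. Starting from positive policies, with $\theta_n^{(0)}=\log\pi_n^{(0)}$ and $\bm Y^{(0)}=\bm Q^{(0)}$, FedNPG iterates
\begin{equation}\label{eq:alg}
\bm\theta^{(t+1)}=\bm W\big(\alpha\bm\theta^{(t)}+\beta\bm Y^{(t)}\big),
\qquad
\bm Y^{(t+1)}=\bm W\big(\bm Y^{(t)}+\bm Q^{(t+1)}-\bm Q^{(t)}\big).
\end{equation}
Algorithms 1 and 2 of \citet{yang2024} also normalize the logits at each step. This only adds terms independent of the action, so the policies are the same. We write
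\[
\overline\theta^{(t)}:=\frac1N\sum_n\theta_n^{(t)},\quad
\bpi^{(t)}:=\pi_{\overline\theta^{(t)}},\quad
\bQ^{(t)}:=Q^{\bpi^{(t)}},\quad
\bV^{(t)}:=V^{\bpi^{(t)}},\quad
\hQ^{(t)}:=\frac1N\sum_nQ_n^{(t)} .
\]
The disagreement of the logits is $e_t:=\max_n\spn(\theta_n^{(t)}-\overline\theta^{(t)})$. The initial trackers enter the bounds through $D:=\max_n\spn(Q_n^{(0)})$. Our theorems also cover the \emph{synchronized start}, in which $Y_n^{(0)}=\hQ^{(0)}$ for all $n$; for that start we set $D:=0$.

\subsection{Global convergence of FedNPG}

Fix a state distribution $\rho$, and let $\Gap_T:=\frac1T\sum_{t=0}^{T-1}\big(V^\star(\rho)-\bV^{(t)}(\rho)\big)$.

\begin{thm}[Sublinear convergence of FedNPG]\label{thm:vanilla}
Let $\tau=0$, let the initial policies be uniform, and let $0<\eta\le\frac{(1-\gamma)^3(1-\sigma)^2}{2\gamma\sqrt N\sigma^2}$, with no upper restriction if $\gamma\sigma=0$. Then, for all $T\ge1$,
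\begin{equation}\label{eq:main}
\Gap_T\le\frac{V^\star(d_\rho^{\pi^\star})}{(1-\gamma)T}+\frac{\log|\cA|}{\eta T}
+\frac{\gamma^2\sqrt N\sigma^2\eta^2}{2(1-\gamma)^8(1-\sigma)^2}
+\frac{\gamma\sqrt N\sigma\eta D}{(1-\gamma)^4(1-\sigma)^2T},
\end{equation}
where $D\le1/(1-\gamma)$. Moreover, for all $n$ and $t$,
\begin{equation}\label{eq:consensus}
\ninf{\log\pi_n^{(t)}-\log\bpi^{(t)}}\le\frac{3\sqrt N\sigma\eta}{(1-\gamma)^2(1-\sigma)} .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:vanilla}. Taking $\eta\asymp T^{-1/3}$ gives the rate $\mathcal O(T^{-2/3})$, and the last term of \eqref{eq:main} is then $\mathcal O(T^{-4/3})$. For $\sigma=0$ the last two terms vanish.

\paragraph{Comparison with the original statement.}
\citet{yang2024} assert the consensus bound in Table~\ref{tb} together with
\begin{equation}\label{eq:source}
\Gap_T\le\frac{V^\star(d_\rho^{\pi^\star})}{(1-\gamma)T}+\frac{\log|\cA|}{\eta T}
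+\frac{c\,N\sigma^2\eta^2}{(1-\gamma)^9(1-\sigma)^2}.
\end{equation}
Their Theorem 1 has $c=32$ and $\eta\le\frac{(1-\gamma)^3(1-\sigma)^2}{16\sqrt N\sigma}$. Its formal version, their Theorem 8, has $c=8(1+\gamma)^2\gamma^2$ and the larger range of $\eta$ in Table~\ref{tb}. Both ranges lie within ours, and \eqref{eq:consensus} implies their consensus bound. For \eqref{eq:source} we have the following.

\begin{crl}[The original bound]\label{crl:vanilla}
Under the hypotheses of Theorem~\ref{thm:vanilla}, let $c$ be either of the two constants above.
\begin{enumerate}
\item[(a)] Bound \eqref{eq:source} holds if $\gamma\sigma=0$ or $0.9\,c\,\sigma\ge\gamma(1-\gamma)^3$. For $c=32$ this includes every $\sigma\ge1/250$.
\item[(b)] For all parameters, \eqref{eq:source} holds with $\frac1{30(1-\gamma)(1-\sigma)^2T^2}$ added to its right-hand side.
\item[(c)] For all parameters, \eqref{eq:source} holds under the synchronized start.
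\end{enumerate}
\end{crl}

With $c=32$, the correction in (b) is needed only for $\sigma<1/250$. There it is smaller than $\frac1{(1-\gamma)^2T}$, so it does not change the iteration complexity. Part (c) is the case that the original proof addresses, since that proof takes the initial tracking error to be zero. Uniform initial policies do not ensure this, because the rewards differ, and the omission affects the statement.

\begin{prop}[A correction is necessary]\label{prop:counter}
With $\bm Y^{(0)}=\bm Q^{(0)}$, there is an instance with $N=2$, $\gamma=1/2$ and $T=3$ that satisfies the hypotheses of Theorems 1 and 8 of \citet{yang2024} and violates \eqref{eq:source} for both values of $c$.
\end{prop}

Both statements are proved in Appendix~\ref{app:compare}.

\subsection{Global convergence of FedNPG with entropy regularization}

Two constants appear throughout the analysis, for every $\tau\ge0$:
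\begin{equation}\label{eq:constants}
L:=\gamma h\Big(\frac{h(1+\tau\log|\cA|)}4+\tau\log|\cA|\Big),
\qquad
\kappa:=\frac{2L\beta\sqrt N\sigma^2}{(1-\sigma)^2}.
\end{equation}

\begin{thm}[Linear convergence of entropy-regularized FedNPG]\label{thm:reg}
Let $\tau>0$, and suppose that $0<\eta\le(1-\gamma)/\tau$ and
\begin{equation}\label{eq:step}
16\kappa(1+3\beta hL)\le1 .
\end{equation}
For arbitrary positive initial policies, put $a_0:=\|Q^\star-\tau\log\bpi^{(0)}\|_\infty$ and
\[
\lambda:=\max\Big\{1-\frac{\eta\tau}2,\frac{1+\sigma}2\Big\},\qquad
E:=2\sqrt N\Big(e_0+\frac{2\beta\sigma D}{1-\sigma}\Big)+\beta a_0,\qquad
A:=a_0+4hLE .
\]
Then, for all $n$ and $t$,
\[
\ninf{Q^\star-\bQ^{(t)}}\le\gamma A\lambda^t,\qquad
\ninf{\log\pi^\star-\log\bpi^{(t)}}\le\frac A\tau\lambda^t,\qquad
\ninf{\log\pi_n^{(t)}-\log\bpi^{(t)}}\le E\lambda^t .
\]
\end{thm}

The proof is in Appendix~\ref{app:reg}. Assume now that $\tau\log|\cA|\le1$, as \citet{yang2024} do. Every learning rate admitted by their Theorem 3 then satisfies \eqref{eq:step}; see Appendix~\ref{app:compare-reg}. That theorem follows, with its problem-dependent constant taken to be $C_1=\max\{A,E\}/2$. Since $\beta\le1/\tau$, this constant is bounded uniformly in $\eta$. Furthermore $L\le3h^2/2$, so \eqref{eq:step} holds once $\eta$ is below a universal constant times
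\[
\min\Big\{\frac{(1-\gamma)^3(1-\sigma)^2}{\sqrt N\sigma^2},\ \frac{(1-\gamma)^{7/2}(1-\sigma)}{N^{1/4}\sigma}\Big\}.
\]
The corresponding restriction in their theorem is of order $(1-\gamma)^7(1-\sigma)^2\tau/(N\sigma^2)$.

\section{Conclusions}

The average policy of FedNPG performs centralized NPG with a critic that is a Bellman subsolution. This fact and an explicit formula for the disagreement give both convergence theorems. It remains open here whether vanilla FedNPG has a dimension-free $\mathcal O(1/T)$ rate with a constant learning rate on every connected network.

\appendix

\section{Convergence analysis of FedNPG}

\subsection{Three key lemmas}

The following lemmas hold for every $\tau\ge0$ and are proved in Appendix~\ref{app:lemmas}. Define the lowered critic and the logits it generates:
\begin{equation}\label{eq:g}
q^{(t)}:=\hQ^{(t)}-Le_t,\qquad g^{(0)}:=\log\bpi^{(0)},\qquad g^{(t+1)}:=\alpha g^{(t)}+\beta q^{(t)} .
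\end{equation}
Averaging \eqref{eq:alg} over the agents gives $\frac1N\sum_nY_n^{(t)}=\hQ^{(t)}$, and then $\overline\theta^{(t+1)}=\alpha\overline\theta^{(t)}+\beta\hQ^{(t)}$. So $g^{(t)}-\overline\theta^{(t)}$ does not depend on the action, and $\bpi^{(t)}=\pi_{g^{(t)}}$.

\begin{lm}[Bellman residual]\label{lm:residual}
For all $n,\theta,\theta'$, we have
$\ninf{\cB_n^{\pi_{\theta'}}Q_n^{\pi_\theta}-Q_n^{\pi_\theta}}\le(1-\gamma)L\spn(\theta'-\theta)$.
\end{lm}

\begin{lm}[Subsolution]\label{lm:sub}
The function $q^{(t)}$ is a subsolution for $\bpi^{(t)}$, and $\bQ^{(t)}-2Le_t\le q^{(t)}\le\bQ^{(t)}$.
\end{lm}

\begin{lm}[Disagreement]\label{lm:network}
Let $\Delta_j:=\max_n\spn(Q_n^{(j+1)}-Q_n^{(j)})$. Then
\begin{align}
e_t&\le\sqrt N\sigma^t(e_0+\beta tD)+\beta\sqrt N\sum_{k=1}^{t-1}k\sigma^{k+1}\Delta_{t-k-1},\label{eq:conv}\\
\Delta_j&\le2L\big(\spn(g^{(j+1)}-g^{(j)})+e_j+e_{j+1}\big).\label{eq:delta}
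\end{align}
\end{lm}

We apply \eqref{eq:conv} together with the following facts, valid for $0\le x<1$:
\begin{equation}\label{eq:series}
tx^t\le\frac x{1-x},\qquad\sum_{k\ge1}kx^k=\frac x{(1-x)^2}.
\end{equation}

\subsection{Analysis of FedNPG (Theorem~\ref{thm:vanilla})}\label{app:vanilla}

Here $\alpha=1$, $L=\gamma h^2/4$, $e_0=0$ and $g^{(0)}=-\log|\cA|$. All Q-functions take values in $[0,h]$, so $D\le h$. The hypothesis on $\eta$ says that $\kappa\le1/4$.

\paragraph{Step 1: bounding the gap by the disagreement.}
By \eqref{eq:convex} and \eqref{eq:g},
\[
\beta\ip{\bpi^{(t)}}{q^{(t)}}\le\Phi(g^{(t+1)})-\Phi(g^{(t)})\le\beta\ip{\bpi^{(t+1)}}{q^{(t)}}.
\]
Comparing the outer terms and using Lemma~\ref{lm:sub} gives $q^{(t)}\le\cB^{\bpi^{(t)}}q^{(t)}\le\cB^{\bpi^{(t+1)}}q^{(t)}$. Hence $q^{(t)}\le\bQ^{(t+1)}$ by \eqref{eq:bellman}, and the increment of $\Phi$ is at most $\beta\bV^{(t+1)}$. Since $\Phi(g^{(0)})=0$,
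\[
\beta\sum_{t<T}\ip{\pi^\star}{q^{(t)}}-\log|\cA|=\ip{\pi^\star}{g^{(T)}}\le\Phi(g^{(T)})\le\beta\sum_{t<T}\bV^{(t+1)} .
\]
Put $S:=\sum_{t<T}e_t$. Using $q^{(t)}\ge\bQ^{(t)}-2Le_t$ and $\bV^{(T)}-\bV^{(0)}\le V^\star$, we obtain
\[
\sum_{t<T}\big(\ip{\pi^\star}{\bQ^{(t)}}-\bV^{(t)}\big)\le V^\star+\frac{\log|\cA|}\beta+2LS .
\]
By the Bellman equations, the summand equals $(I-\gamma P^{\pi^\star})(V^\star-\bV^{(t)})$. Multiplying by the nonnegative row vector $\rho^\top(I-\gamma P^{\pi^\star})^{-1}=h(d_\rho^{\pi^\star})^\top$ yields
\begin{equation}\label{eq:regret}
T\,\Gap_T\le hV^\star(d_\rho^{\pi^\star})+\frac{\log|\cA|}\eta+2hLS .
\end{equation}

\paragraph{Step 2: summing the disagreement.}
We have $\spn(g^{(j+1)}-g^{(j)})=\beta\spn(\hQ^{(j)})\le\beta h$. Insert \eqref{eq:delta} in \eqref{eq:conv} and sum over $t<T$:
\[
S\le\frac{\beta\sqrt N\sigma D}{(1-\sigma)^2}+\kappa(\beta hT+2S),
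\qquad\text{so}\qquad
S\le\frac{2\beta\sqrt N\sigma D}{(1-\sigma)^2}+2\kappa\beta hT .
\]
Substituting in \eqref{eq:regret}, with $2hL=\gamma h^3/2$, proves \eqref{eq:main}.

\paragraph{Step 3: bounding the consensus error.}
Let $u:=\sigma/(1-\sigma)$. By \eqref{eq:logpi}, it suffices to show that $e_t\le3\beta h\sqrt Nu$. If $u\le1$, then \eqref{eq:conv} and $\Delta_j\le2h$ give $e_t\le\beta h\sqrt N(u+2u^2)\le3\beta h\sqrt Nu$. If $u>1$, take a maximum in place of the sum in Step 2. For $m:=\max_{j\le t}e_j$ this gives $m\le\beta h\sqrt Nu+\kappa(\beta h+2m)$. Hence $m\le2\beta h\sqrt Nu+\beta h/2\le3\beta h\sqrt Nu$. \qed

\subsection{Analysis of entropy-regularized FedNPG (Theorem~\ref{thm:reg})}\label{app:reg}

Put $G^{(t)}:=\tau g^{(t)}$ and $a_t:=\|Q^\star-G^{(t)}\|_\infty$. By \eqref{eq:g}, $G^{(t+1)}=\alpha G^{(t)}+(1-\alpha)q^{(t)}$.

\paragraph{Step 1: showing that $G^{(t)}$ is a subsolution for $\bpi^{(t)}$.}
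At $t=0$ we have $G^{(0)}\le0\le r=\cB^{\bpi^{(0)}}G^{(0)}$. If the claim holds at $t$, then by Lemma~\ref{lm:sub} the function $G^{(t+1)}$ is a convex combination of two subsolutions for $\bpi^{(t)}$. The operator is affine, so with \eqref{eq:greedy} we get
\[
G^{(t+1)}\le\cB^{\bpi^{(t)}}G^{(t+1)}\le\cB^{\bpi^{(t+1)}}G^{(t+1)} .
\]

\paragraph{Step 2: establishing the contraction.}
Step 1, \eqref{eq:bellman} and \eqref{eq:greedy} give
\[
G^{(t)}\le\bQ^{(t)}\le Q^\star,\qquad
\bQ^{(t)}\ge\cB^{\bpi^{(t)}}G^{(t)}\ge\cB^{\pi^\star}G^{(t)}\ge Q^\star-\gamma a_t .
\]
In particular $0\le Q^\star-G^{(t)}\le a_t$. Together with \eqref{eq:logpi}, these bounds show that
\begin{equation}\label{eq:readout}
\ninf{Q^\star-\bQ^{(t)}}\le\gamma a_t,\qquad\ninf{\log\pi^\star-\log\bpi^{(t)}}\le a_t/\tau .
\end{equation}
By Lemma~\ref{lm:sub}, they also give $0\le Q^\star-q^{(t)}\le\gamma a_t+2Le_t$ and $-2Le_t\le q^{(t)}-G^{(t)}\le a_t$. Since $1-\alpha=\eta\tau h$ and $g^{(t+1)}-g^{(t)}=\beta(q^{(t)}-G^{(t)})$, we conclude that
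\begin{equation}\label{eq:contract}
a_{t+1}\le(1-\eta\tau)a_t+2\eta\tau hLe_t,\qquad\spn(g^{(t+1)}-g^{(t)})\le\beta(a_t+2Le_t).
\end{equation}

\paragraph{Step 3: closing the induction.}
We claim that $a_t\le A\lambda^t$ and $e_t\le E\lambda^t$. This is clear at $t=0$; suppose it holds before time $t$. As $2hLE\le A/2$, the first bound in \eqref{eq:contract} gives $a_t\le(1-\eta\tau/2)A\lambda^{t-1}\le A\lambda^t$. For $j\le t-2$, the second bound and \eqref{eq:delta} give
\[
\Delta_j\le2L\lambda^j(\beta A+2\beta LE+2E)\le2L\lambda^j\big(\beta a_0+2(1+3\beta hL)E\big).
\]
Divide \eqref{eq:conv} by $\lambda^t$ and apply \eqref{eq:series} with $x=\sigma/\lambda$, for which $\frac x{1-x}\le\frac{2\sigma}{1-\sigma}$. By \eqref{eq:step},
\[
\frac{e_t}{\lambda^t}\le
\underbrace{\sqrt N\Big(e_0+\frac{2\beta\sigma D}{1-\sigma}\Big)+4\kappa\beta a_0}_{\le E/2}
+\underbrace{8\kappa(1+3\beta hL)E}_{\le E/2}\le E .
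\]
This proves the claim. The theorem follows from \eqref{eq:readout} and \eqref{eq:logpi}. \qed

\section{Proof of key lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lm:residual}}

Fix a state, and write $Q:=Q_n^{\pi_\theta}$, $d:=\theta'-\theta$ and $p_x:=\pi_{\theta+xd}$. Since $\frac{\mathrm d}{\mathrm dx}p_x=p_x\,(d-\E_{p_x}d)$,
\[
\frac{\mathrm d}{\mathrm dx}\ip{p_x}{Q-\tau\log p_x}
=\Cov_{p_x}(d,Q)+\tau\,\E_{p_x}\big[(d-\E_{p_x}d)(-\log p_x)\big].
\]
A standard deviation is at most half the range, so the covariance is at most $\frac14\spn(d)\,h(1+\tau\log|\cA|)$ in absolute value. The function $-\log p_x$ is nonnegative with mean at most $\log|\cA|$, so the second term is at most $\tau\spn(d)\log|\cA|$ in absolute value. Integrate over $x\in[0,1]$, average over the next state, and multiply by $\gamma$. This gives $\|\cB_n^{\pi_{\theta'}}Q-\cB_n^{\pi_\theta}Q\|_\infty\le(1-\gamma)L\spn(d)$, and $\cB_n^{\pi_\theta}Q=Q$. \qed

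\subsection{Proof of Lemma~\ref{lm:sub}}

The agents share the kernel $P$, so
\[
R:=\cB^{\bpi^{(t)}}\hQ^{(t)}-\hQ^{(t)}=\frac1N\sum_n\big(\cB_n^{\bpi^{(t)}}Q_n^{(t)}-Q_n^{(t)}\big).
\]
Lemma~\ref{lm:residual} gives $\|R\|_\infty\le(1-\gamma)Le_t$. Hence $\cB^{\bpi^{(t)}}q^{(t)}-q^{(t)}=R+(1-\gamma)Le_t\ge0$. Also $\|\hQ^{(t)}-\bQ^{(t)}\|_\infty\le Le_t$ by \eqref{eq:bellman}, which is the two-sided bound. \qed

\subsection{Proof of Lemma~\ref{lm:network}}

Let $\bm U:=\bm W-\frac1N\bm1\bm1^\top$, so that $\bm U\bm1=0$ and $\bm U\bm W=\bm U^2$. Let $\bm X^{(t)}$ have rows $\theta_n^{(t)}-\overline\theta^{(t)}$. By \eqref{eq:alg},
\[
\bm X^{(t+1)}=\alpha\bm U\bm X^{(t)}+\beta\bm U\bm Y^{(t)},\qquad
\bm U\bm Y^{(t)}=\bm U^{t+1}\bm Y^{(0)}+\sum_{j=0}^{t-1}\bm U^{t-j+1}\big(\bm Q^{(j+1)}-\bm Q^{(j)}\big).
\]
Unrolling, with $c_k:=\sum_{i=0}^{k-1}\alpha^i\le k$, gives
\[
\bm X^{(t)}=\alpha^t\bm U^t\bm X^{(0)}+\beta c_t\bm U^t\bm Y^{(0)}
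+\beta\sum_{k=1}^{t-1}c_k\bm U^{k+1}\big(\bm Q^{(t-k)}-\bm Q^{(t-k-1)}\big).
\]
The middle term vanishes under the synchronized start. Each row of $\bm U^k$ has $\ell_2$ norm at most $\sigma^k$, and hence $\ell_1$ norm at most $\sqrt N\sigma^k$. The triangle inequality for $\spn$ now gives \eqref{eq:conv}.

Lemma~\ref{lm:residual} and \eqref{eq:bellman} imply $\|Q_n^{(j+1)}-Q_n^{(j)}\|_\infty\le L\spn(\theta_n^{(j+1)}-\theta_n^{(j)})$. Since $\spn(\theta_n^{(j)}-g^{(j)})\le e_j$, bound \eqref{eq:delta} follows. \qed

\section{Comparison with the original statements}\label{app:compare}

This appendix is not used in the proofs of Theorems~\ref{thm:vanilla} and~\ref{thm:reg}.

\subsection{Proof of Corollary~\ref{crl:vanilla}}

If $\gamma\sigma=0$, the last two terms of \eqref{eq:main} vanish. If $|\cA|=1$, the gap is zero. So assume $\gamma\sigma>0$, which forces $N\ge2$, and assume $|\cA|\ge2$.

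Put $y:=\sqrt N\sigma h^4\eta/(1-\sigma)$, so that the last term of \eqref{eq:source} is $chy^2$. Since $c\ge8\gamma^2$, the third term of \eqref{eq:main} is at most $\frac1{16}chy^2$. This proves (c). By the AM--GM inequality, the fourth term is at most
\[
\frac{\gamma hy}{(1-\sigma)T}\le\frac{15}{16}chy^2+\frac{4\gamma^2h}{15c(1-\sigma)^2T^2}
\le\frac{15}{16}chy^2+\frac h{30(1-\sigma)^2T^2},
\]
which proves (b). For (a), we may assume $\log|\cA|/(\eta T)<h$, because $\Gap_T\le h$ always. Then
\[
\frac{\gamma hy}{(1-\sigma)T}\le\frac{\gamma(1-\gamma)^3}{\sigma\sqrt N\log|\cA|}\,hy^2
\le\frac{0.9}{\sqrt2\log2}\,chy^2\le\frac{15}{16}chy^2 .
\]
Finally, $\gamma(1-\gamma)^3\le27/256<0.9\cdot32/250$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Fix $z>0$ and an integer $K\ge8$, and let $p:=1/(1+e^{-z})\in(\frac12,1)$. Take $\gamma=1/2$, actions $1,\dots,K$, and states $s_0,s_1,s_2,\bot$. Let $\rho$ be the point mass at $s_0$. At $s_0$, action 1 leads to $s_1$ and action 2 leads to $s_2$. All other state-action pairs lead to $\bot$. For $n\in\{1,2\}$, the only nonzero rewards are
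\[
r_n(s_0,3)=1/K,\qquad r_n(s_1,n)=1,\qquad r_n(s_2,1)=p .
\]
Since $V^\star(s_1)=1/2<p=V^\star(s_2)$, action 2 is optimal at $s_0$. Thus $V^\star(s_0)=p/2$ and $hV^\star(d_\rho^{\pi^\star})=p$. Let
\begin{equation}\label{eq:W}
\bm W=\frac12\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}.
\end{equation}
We set $\sigma=z/\beta$ and let $\beta=2\eta\to\infty$. Since $\eta\sigma=z/2$, both original conditions on $\eta$ hold for small $z$ and large $\beta$. The first three iterates behave as follows.
\begin{itemize}
\item We have $\hQ^{(0)}(s_0,\cdot)=(\frac1{2K},\frac p{2K},\frac1K,0,\dots,0)$, so $\bV^{(0)}(s_0)\le1/K$.
\item The policy $\bpi^{(1)}(\cdot|s_0)$ therefore concentrates on action 3, and $\bV^{(1)}(s_0)\to1/K$.
\item Up to a constant, $\bm\theta^{(1)}=\beta\bm W\bm Q^{(0)}$. At $s_1$, agent $n$ has logit $(\beta+z)/2$ on action $n$, logit $(\beta-z)/2$ on action $3-n$, and logit $0$ elsewhere. Hence $\pi_n^{(1)}(n|s_1)\to p$. Likewise $\pi_n^{(1)}(1|s_2)\to1$, so $\hQ^{(1)}(s_0,\cdot)\to(\frac p2,\frac p2,\frac1K,0,\dots,0)$. The limit of $\hQ^{(0)}+\hQ^{(1)}$ at $s_0$ has its unique maximum at action 1. So $\bpi^{(2)}(\cdot|s_0)$ concentrates on action 1, and $\limsup\bV^{(2)}(s_0)\le1/4$.
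\end{itemize}
It follows that
\[
\liminf_{\beta\to\infty}3\,\Gap_3\ge\frac{3p}2-\frac14-\frac2K=p+\frac z8-\mathcal O(z^3)-\frac2K .
\]
Three times the right-hand side of \eqref{eq:source} tends to $p+768cz^2$, where $c\le32$. Choosing $z$ small, then $K$ large, and then $\beta$ large violates \eqref{eq:source}. \qed

\subsection{The regularized case}\label{app:compare-reg}

The threshold in Lemma 2 of \citet{yang2024} is $\eta_0=\min\{(1-\gamma)/\tau,\zeta\}$, where
\[
\zeta=\frac{(1-\gamma)(1-\sigma)^2\tau}{8\big(\tau S_0\sigma^2+10h^2M^2N\sigma^2+(1-\sigma)^2\tau^2/16\big)},
\]
with $M=\gamma h^2\big(1+\gamma+2\tau(1-\gamma)\log|\cA|\big)$ and $S_0=M\sqrt N\big(2+\sqrt{2N}+M\sqrt N/\tau\big)$. When $\tau\log|\cA|\le1$ we have $L\le M/2$. For $\eta\le\eta_0$ we also have $\beta\le1/\tau$, and therefore
\[
16\kappa(1+3\beta hL)\le\frac{\beta\sigma^2}{(1-\sigma)^2}\Big(16M\sqrt N+\frac{24hM^2\sqrt N}\tau\Big)
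\le\frac{\beta\sigma^2}{(1-\sigma)^2}\Big(8S_0+\frac{80h^2M^2N}\tau\Big)\le1 .
\]
This is \eqref{eq:step}.

\begin{rmk}[The constant $C_1$]
Theorem 6 of \citet{yang2024} specifies $C_1$ as the Euclidean norm of their initial error vector. That step treats a spectral radius as an operator norm, and this value of $C_1$ can be too small. Take one state, two actions, two agents with $r_n(a)=\bm1\{a=n\}$, and uniform initial policies. Use \eqref{eq:W} with $\sigma=1/2$, and let $\tau=1/10$ and $\eta=(1-\gamma)/\tau$. This $\eta$ is admissible for small $\gamma$, since $\zeta\to2/\tau$ as $\gamma\to0$. The uniform policy is optimal, so only the tracking error contributes to their vector, whose norm is $1/\sqrt2$. After one step, $\bpi^{(1)}$ is still uniform, while each agent's two logits differ by $5$. The consensus error is then at least $5-\log2$, which exceeds $2\cdot(1/\sqrt2)$.
\end{rmk}

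\end{document}
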